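\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\Dl}{\varDelta}
\newcommand{\hD}{\widehat{\varDelta}}
\newcommand{\he}{\widehat{\epsilon}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\Op}{O_p(n^{-1/2})}
\newcommand{\op}{o_p(n^{-1/2})}

\title{\textbf{An Elementary Proof of Weak Convergence for the Empirical CDF
of Estimated Individual Treatment Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

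\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of
\citet{MMY25} for the empirical cumulative distribution function (CDF) of
estimated individual treatment effects (ITEs) in a nonseparable triangular
model. The original argument combines a Bahadur-type representation from
earlier work, empirical processes indexed by estimated functions, and the
functional delta method. Ours uses Donsker's theorem on the real line and the
mean value theorem. The first-order conditions of the estimator show that the
observations able to cross a given threshold fall into finitely many groups,
each displaced by a nearly common amount. Within a group, the empirical CDF of
the estimated ITEs is therefore squeezed between two shifted values of the
empirical CDF of the true ITEs. The same argument proves consistency of the
nonparametric bootstrap.

\medskip
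\noindent\textbf{Keywords:} Individual treatment effects, triangular models,
pseudo-observations, Donsker's theorem, bootstrap

\noindent\textbf{JEL classification:} C14, C31, C36
\end{abstract}

\section{Introduction}

When a treatment affects people differently, questions such as how many of
them gain from it concern the distribution of the individual treatment effect
(ITE). \citet[VX hereafter]{VX} showed that ITEs are identified in a
triangular model with a binary treatment, a binary instrument and rank
invariance. \citet[FVX hereafter]{FVX} constructed an estimate, called a
pseudo ITE, for every member of the sample. The main theorem of
\citet[MMY25 hereafter]{MMY25} states that the empirical CDF of the pseudo
ITEs, centered and scaled, converges weakly to the sum of two independent
Gaussian processes. One reflects ordinary sampling variation, and the other
reflects estimation of the ITEs.

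This paper gives a simpler proof of that theorem. The difficulty is that each
pseudo ITE depends on the whole sample and enters the CDF through an
indicator. MMY25 deal with it in four stages.\footnote{We rely on the account
in Section 3.1 of MMY25 and have not consulted their online appendix. We know
of no other proof of the theorem.} They import a Bahadur-type representation
from \citet[Lemma 2]{MMY23}. They use it to approximate the empirical CDF by a
surrogate. Since the surrogate involves a class of functions that is not
Donsker, they apply the method of \citet{VW07} to pass to a population
operator. Finally, they prove that this operator is Hadamard differentiable
and apply the functional delta method.

Our first contribution is to replace these stages by two elementary lemmas.
Fix a threshold $v$. Estimation error can move an ITE across $v$ only if the
ITE is close to $v$, and then the individual's disturbance is close to one of
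finitely many points. The first lemma shows, directly from the first-order
conditions, that individuals who are near the same point and have the same
treatment status all have the same estimation error, up to $\op$. Moving all
of them by a common amount is equivalent to moving the threshold. The second
lemma therefore has only to evaluate an ordinary empirical CDF at a shifted
argument.

Our second contribution is a proof of the bootstrap theorem of MMY25 that
requires no further analysis of the estimator. The two lemmas use a single
property of the data, a bound on the empirical frequencies of intervals, and
the bootstrap sample has this property too.

The ingredients have precedents. The closest is the proof of Proposition 2 of
\citet{CFG}, who differentiate the rearrangement operator by freezing a
perturbation at each root of the unperturbed equation and bounding the
indicator on both sides. We apply their device to the sample itself instead of
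Lebesgue measure, which makes the surrogate and the passage to a population
operator unnecessary. Bounds of this monotone kind are also standard for
residual empirical processes \citep[see][]{Koul}. The linearization of the
first step is known from FVX (Theorem 2) and \citet{MMY23}. We prove the weak
form that we need, following the idea of \citet{Ghosh} that a Bahadur
representation is much easier to obtain if its remainder need only be $\op$.
The expression for the complier distribution is due to \citet{IR}, and its
connection with the first-order condition is due to FVX. The only limit
theorems that we import are Donsker's theorem and, in
Section~\ref{sec:boot}, its bootstrap version.

Section~\ref{sec:model} describes the model and the estimator.
Section~\ref{sec:asy} states the two lemmas and the theorem, and
Section~\ref{sec:boot} treats the bootstrap. The Appendix contains complete
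proofs.

\medskip
\noindent\textbf{Notation.} For $d\in\{0,1\}$, put $d'\coloneqq1-d$. A dot
denotes a derivative, $\1(\cdot)$ is the indicator function, and
$\mathrm{sgn}(u)\coloneqq2\cdot\1(u>0)-1$. The space $\ell^\infty(T)$ of
bounded functions on $T$ carries the sup-norm $\|\cdot\|_T$, and
$\rightsquigarrow$ denotes weak convergence as in
\citet[Chapter 18]{vdV}. Probabilities are outer probabilities where
necessary.

\section{Model and pseudo ITEs}\label{sec:model}

The theorems in question are conditional on one value of a discrete covariate.
We fix that value and omit it from the notation.
Assumptions~\ref{a:dgp}--\ref{a:iid} below are Assumptions 1--3 of MMY25 at
that value, with some parts merged.

\subsection{Triangular model}

The outcome $Y$ and the treatment $D$ are generated from scalar disturbances
$(\epsilon,\eta)$ and a binary instrument $Z$ by
\[
Y=g_D(\epsilon),\qquad D=\1(\eta\le s_Z).
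\]

\begin{assumption}[DGP]\label{a:dgp}
(a) $g_0$ and $g_1$ are strictly increasing and of class $C^1$.
(b) $Z$ and $(\epsilon,\eta)$ are independent, and $p_z\coloneqq\Pr[Z=z]>0$
for $z=0,1$.
(c) The complier event $\co\coloneqq\{s_0<\eta\le s_1\}$ has positive
probability.
(d) $(\epsilon,\eta)$ is compactly supported and has a bounded continuous
density.
(e) For $d=0,1$, the support of $g_d(\epsilon)$ is a known interval
$[\underline y_d,\overline y_d]$, on which the density $f_{d\mid\co}$ of
$g_d(\epsilon)$ given $\co$ is bounded away from zero.
\end{assumption}

The support of $\epsilon$ is thus an interval
$E=[\underline\epsilon,\overline\epsilon]$, and
$g_d(E)=[\underline y_d,\overline y_d]$. Let $F_\epsilon$ be the CDF of
$\epsilon$, let $f(e,d)$ be the joint density of $(\epsilon,D)$, and put
\[
C(e)\coloneqq\Pr[\epsilon\le e,\ \co],\qquad c\coloneqq\dot C .
\]
By Part (d) and dominated convergence, $c$ and $f(\cdot,d)$ are continuous on
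the interior of $E$.\footnote{This is our only use of the continuity in Part
(d). It also holds if the support is a rectangle and the density is continuous
only on that rectangle.} Since
$C(u)-C(e)=\Pr[\co]\int_{g_d(e)}^{g_d(u)}f_{d\mid\co}(y)\,\mathrm{d}y$, Part
(e) gives a constant $L$ such that
\begin{equation}\label{eq:lip}
|g_d(u)-g_d(e)|\le L\,|C(u)-C(e)|,\qquad u,e\in E,\quad d=0,1.
\end{equation}
In particular, $C$ is strictly increasing on $E$ and has a uniformly
continuous inverse.

\subsection{ITEs and their estimates}

Put $\Dl(e)\coloneqq g_1(e)-g_0(e)$. The ITE is $\Dl(\epsilon)$, and we write
$F$ for its CDF.

\begin{assumption}[Piecewise monotonicity]\label{a:mono}
There are points
$\underline\epsilon=\kappa_0<\dots<\kappa_m=\overline\epsilon$ such that
$\Dl(\cdot)$ is strictly monotone on each $[\kappa_{j-1},\kappa_j]$ and the
image of $(\kappa_{j-1},\kappa_j)$ does not depend on $j$.
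\end{assumption}

Let $e_j$ be the inverse of the restriction of $\Dl(\cdot)$ to
$[\kappa_{j-1},\kappa_j]$. It is defined and uniformly continuous on the whole
support of the ITE, and it maps the interior of that support onto
$(\kappa_{j-1},\kappa_j)$. We partition $E$ into
$E_1\coloneqq[\kappa_0,\kappa_1]$ and $E_j\coloneqq(\kappa_{j-1},\kappa_j]$,
$j\ge2$.

\begin{assumption}[Sampling]\label{a:iid}
The observations $(Y_i,D_i,Z_i)$, $i=1,\dots,n$, are independent draws from
the model.
\end{assumption}

Let $P_n^{(-i)}[\,\cdot\mid Z=z]$ denote the average over the observations
$k\ne i$ with $Z_k=z$. The leave-one-out version of the FVX criterion is
\begin{align*}
\widehat\varUpsilon_d^{(-i)}(t,y)&\coloneqq
P_n^{(-i)}[q_d(t,y)\mid Z=d]-P_n^{(-i)}[q_d(t,y)\mid Z=d'],\\
q_d(t,y)&\coloneqq\1(D=d)\,|Y-t|-\1(D=d')\,\mathrm{sgn}(Y-y)\,t .
\end{align*}
Let $\widehat\phi_d^{(-i)}(y)$ be any measurably chosen minimizer over
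$t\in[\underline y_d,\overline y_d]$. (It may be defined arbitrarily if some
value of $Z$ occurs fewer than twice, an event of vanishing probability.) The
pseudo ITE, which estimates $\Dl_i\coloneqq\Dl(\epsilon_i)$, is
\[
\hD_i\coloneqq D_i\bigl(Y_i-\widehat\phi_0^{(-i)}(Y_i)\bigr)
+(1-D_i)\bigl(\widehat\phi_1^{(-i)}(Y_i)-Y_i\bigr).
\]

\subsection{Empirical CDF of the pseudo ITEs}\label{sec:cdf}

The estimator of $F$ and its infeasible counterpart are
\[
\widehat F(v)\coloneqq\frac1n\sum_{i=1}^n\1(\hD_i\le v),\qquad
\widetilde F(v)\coloneqq\frac1n\sum_{i=1}^n\1(\Dl_i\le v).
\]
We study $S_F\coloneqq\sqrt n(\widehat F-F)$ on a closed interval $\V$ in the
interior of the support of the ITE. MMY25 define their limit process in terms
of the derivatives $\dot e_j(v)$, $v\in\V$. Their statement thus presupposes
that these derivatives exist and are finite, and so does
ours.\footnote{Strict monotonicity alone does not guarantee this. If
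$\Dl(e)=e^3$ near $e=0$, the formula for the limit is undefined at $v=0$.}

The compact set $\bigcup_je_j(\V)$ lies in the interior of $E$, and
$\dot\Dl\ne0$ on it by the chain rule. Fix $\gamma>0$ so that its closed
$\gamma$-neighborhood $K$ has the same two properties. Then each $e_j$ is
$C^1$ on a neighborhood of $\V$. By \eqref{eq:lip}, $0\le\dot g_d\le Lc$, so
$|\dot\Dl|\le Lc$ and $c>0$ on $K$. Hence
\begin{equation}\label{eq:lambda}
\lambda_d(e)\coloneqq\frac{\dot g_d(e)}{c(e)}
=\frac{1}{\Pr[\co]\,f_{d\mid\co}(g_d(e))}
\end{equation}
is continuous on $K$. In the notation of MMY25,
$\lambda_d=1/\varsigma_{dx}$ and $e_j=\Dl_{x,j}^{-1}$.

\section{Asymptotic properties}\label{sec:asy}

Section~\ref{sec:lin} linearizes $\widehat F$ under one condition on the
sample. Section~\ref{sec:gauss} gives the resulting limit.

\subsection{Linearization of the empirical CDF}\label{sec:lin}

Let $P$ be the law of $(\epsilon,D,Z)$ and $P_n$ the empirical measure of the
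points $(\epsilon_i,D_i,Z_i)$. Let $\A$ consist of the sets
$A=I\times\{d\}\times\{z\}$, where $I\subseteq E$ is an interval of any type,
and write $|A|$ for the length of $I$. The condition is
\begin{equation}\label{eq:D}
\begin{gathered}
\sup_{A\in\A}|(P_n-P)(A)|=\Op,\\
\sup_{A\in\A:\,|A|\le\delta_n}|(P_n-P)(A)|=\op
\quad\text{whenever }0\le\delta_n=o_p(1).
\end{gathered}
\end{equation}
Under Assumption~\ref{a:iid}, it follows from Donsker's theorem. In the next
two lemmas, however, the $(\epsilon_i,D_i,Z_i)$ may be any random points of
$E\times\{0,1\}^2$ that satisfy \eqref{eq:D}, with $Y_i=g_{D_i}(\epsilon_i)$.
Dependence and ties are allowed.

As in MMY25, put $\pi(z)\coloneqq\1(z=0)/p_0-\1(z=1)/p_1$ and
\[
H(e)\coloneqq\frac1n\sum_{i=1}^n
\{\1(\epsilon_i\le e)-F_\epsilon(e)\}\,\pi(Z_i).
\]
Divide the sample into $2m$ groups, and assign a shift to each group:
\[
N_{jd}\coloneqq\{i:\epsilon_i\in E_j,\ D_i=d'\},\qquad
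a_{jd}(v)\coloneqq\lambda_d(e_j(v))\,H(e_j(v)).
\]
The first lemma says that every member of $N_{jd}$ whose ITE is near $v$ has
estimation error close to $a_{jd}(v)$.

\begin{lem}[Common shift]\label{l:shift}
Let Assumptions~\ref{a:dgp} and \ref{a:mono} and condition \eqref{eq:D} hold.
(i) Both $\max_i|\hD_i-\Dl_i|$ and $\max_{j,d}\|a_{jd}\|_\V$ are $\Op$.
(ii) There is a nonnegative $r_n=\op$ such that, for all $j$, $d$ and
$v\in\V$,
\[
|\hD_i-\Dl_i-a_{jd}(v)|\le r_n
\quad\text{whenever } i\in N_{jd}\text{ and }|\Dl_i-v|\le n^{-1/4}.
\]
\end{lem}

For the group $N_{jd}$, estimation thus has the effect of moving the threshold
from $v$ to $v-a_{jd}(v)$. The ITEs in this group have sub-density
$f(e_j(v),d')|\dot e_j(v)|$ at $v$. This accounts for the weights
\begin{equation}\label{eq:omega}
\omega_j(v)\coloneqq-\sum_{d\in\{0,1\}}
f(e_j(v),d')\,|\dot e_j(v)|\,\lambda_d(e_j(v)),
\end{equation}
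which are those of MMY25 and are continuous on $\V$.

\begin{lem}[Counting]\label{l:count}
Under the conditions of Lemma~\ref{l:shift}, uniformly in $v\in\V$,
\begin{equation}\label{eq:lin}
\widehat F(v)=\widetilde F(v)+\sum_{j=1}^m\omega_j(v)\,H(e_j(v))+\op .
\end{equation}
\end{lem}

\subsection{Gaussian limit of the empirical CDF}\label{sec:gauss}

Both $\widetilde F$ and $H$ are sample means, and they are uncorrelated
because $\pi(Z)$ is centered and independent of $\epsilon$. Let
$\mathbb B_1$ and $\mathbb B_2$ be independent standard Brownian bridges, and
for $v\in\V$ put
\[
\mathbb F_1(v)\coloneqq\mathbb B_1(F(v)),\qquad
\mathbb F_2(v)\coloneqq\sqrt{p_0^{-1}+p_1^{-1}}\,
\sum_{j=1}^m\omega_j(v)\,\mathbb B_2\bigl(F_\epsilon(e_j(v))\bigr).
\]
We arrive at the main theorem.

\begin{thm}[MMY25, Theorem 1]\label{t:main}
Let Assumptions~\ref{a:dgp}--\ref{a:iid} hold, and let $\V$ be as in
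Section~\ref{sec:cdf}.
(i) $S_F\rightsquigarrow\mathbb F\coloneqq\mathbb F_1+\mathbb F_2$ in
$\ell^\infty(\V)$, and $\mathbb F$ is a tight Gaussian process.
(ii) For each $v\in\V$,
$S_F(v)\rightsquigarrow\mathrm N(0,V_1(v)+V_2(v))$, where
\begin{align*}
V_1(v)&\coloneqq F(v)(1-F(v)),\\
V_2(v)&\coloneqq(p_0^{-1}+p_1^{-1})\,\mathrm E\biggl[\Bigl(\sum_{j=1}^m
\omega_j(v)\bigl\{\1(\epsilon\le e_j(v))-F_\epsilon(e_j(v))\bigr\}
\Bigr)^2\biggr].
\end{align*}
\end{thm}

\begin{rem}
The shift $a_{jd}(v)$ depends on the observations that are being counted. This
causes no difficulty, because \eqref{eq:D} covers all intervals at once,
including those chosen after seeing the data. The estimation error enters only
through the end points of intervals, so no class of sets indexed by functions
arises.
\end{rem}

\begin{rem}
The sample criterion is a difference of convex functions and may have several
local minima. The proof uses only its one-sided first-order conditions.
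Theorem~\ref{t:main} therefore remains true if each
$\widehat\phi_d^{(-i)}(Y_i)$ is merely a local minimizer.
\end{rem}

\section{Bootstrap validity}\label{sec:boot}

Draw $n$ observations from the sample with replacement. Let $P_n^\dagger$ and
$\widehat F^\dagger$ be the versions of $P_n$ and $\widehat F$ for this new
sample, with all pseudo ITEs recomputed, and put
$S_F^\dagger\coloneqq\sqrt n(\widehat F^\dagger-\widehat F)$. Write
$\mathrm E_\dagger$ for expectation given the original data. The notation
$\mathbb W_n\rightsquigarrow_\dagger\mathbb W$ means that
$\sup_h|\mathrm E_\dagger h(\mathbb W_n)-\mathrm Eh(\mathbb W)|\to_p0$, where
$h$ ranges over the set $\mathit{BL}_1$ of $1$-Lipschitz functions bounded by
one in absolute value.

The measure $P_n^\dagger$ satisfies \eqref{eq:D} with the same $P$. Applying
Lemma~\ref{l:count} to both samples and subtracting gives the following
result.

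\begin{thm}[MMY25, Theorem 2]\label{t:boot}
Under the conditions of Theorem~\ref{t:main},
$S_F^\dagger\rightsquigarrow_\dagger\mathbb F$ in $\ell^\infty(\V)$.
\end{thm}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{l:shift}}

\emph{Two estimates of $C$.} For $d=0,1$, put
\[
\hC_d(e)\coloneqq P_n(\epsilon\le e,D=d\mid Z=d)
-P_n(\epsilon\le e,D=d\mid Z=d'),\qquad R_d\coloneqq\hC_d-C.
\]
With $P$ in place of $P_n$, the first expression equals $C(e)$ for both values
of $d$, by the selection equation and the independence of $Z$. For any event
$B$,
\[
P_n(B\mid Z=z)-P(B\mid Z=z)
=\frac{(P_n-P)(B,Z=z)-P(B\mid Z=z)\,(P_n-P)(Z=z)}{P_n(Z=z)}.
\]
Take $B=\{\epsilon\in I,D=d\}$. Then $P(B\mid Z=z)\le P(\epsilon\in I)$, which
tends to zero uniformly with the length of $I$. So \eqref{eq:D} gives
\begin{equation}\label{eq:R}
\|R_d\|_E=\Op,\qquad
\sup_{|u-e|\le\delta_n}|R_d(u)-R_d(e)|=\op\quad\text{if }\delta_n=o_p(1).
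\end{equation}
Next,
$R_0(e)-R_1(e)=\sum_z(-1)^z\{P_n(\epsilon\le e\mid Z=z)-F_\epsilon(e)\}$, and
each term is uniformly $\Op$. Multiplying the $z$-th term by
$P_n(Z=z)/p_z=1+\Op$ turns this sum into $H(e)$. Hence
\begin{equation}\label{eq:H}
\|R_0-R_1-H\|_E=O_p(n^{-1}).
\end{equation}
In particular, $\|H\|_E$ and $\|a_{jd}\|_\V$ are $\Op$.

\medskip
\noindent\emph{First-order conditions.} For an individual with $D_i=d'$,
define $\he_i\in E$ by $g_d(\he_i)=\widehat\phi_d^{(-i)}(Y_i)$. Then
\begin{equation}\label{eq:err}
\hD_i-\Dl_i=(2d-1)\{g_d(\he_i)-g_d(\epsilon_i)\}.
\end{equation}
The right derivative of $q_d(t,y)$ in $t$ is
$2\{\1(D=d,Y\le t)+\1(D=d',Y\le y)\}-1$. The constant cancels between the two
averages in the criterion. Thus the right derivative of
$\widehat\varUpsilon_d^{(-i)}(\cdot,Y_i)$ at $t=g_d(u)$ is
\[
2\bigl\{\hC_d^{(-i)}(u)-\hC_{d'}^{(-i)}(\epsilon_i)\bigr\},
\]
where the superscript means that observation $i$ is omitted. The left
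derivative is the same with $\hC_d^{(-i)}(u-)$ in place of $\hC_d^{(-i)}(u)$.
At the minimizer, the right derivative is nonnegative if
$\he_i<\overline\epsilon$, and the left derivative is nonpositive if
$\he_i>\underline\epsilon$.

Omitting one observation changes $\hC_0$ and $\hC_1$ by at most
$1/\min_z\{nP_n(Z=z)\}=O_p(n^{-1})$. Their jumps are uniformly $\op$, by
\eqref{eq:R} and the continuity of $C$. So there is a nonnegative $b_n=\op$,
the same for all $i$, such that
$T_i\coloneqq\hC_d(\he_i)-\hC_{d'}(\epsilon_i)$ satisfies
\begin{equation}\label{eq:foc}
T_i\ge-b_n\ \text{ if }\he_i<\overline\epsilon,\qquad
T_i\le b_n\ \text{ if }\he_i>\underline\epsilon .
\end{equation}
Both parts of the lemma now follow from the identity
\begin{equation}\label{eq:id}
C(\he_i)-C(\epsilon_i)=T_i+R_{d'}(\epsilon_i)-R_d(\he_i).
\end{equation}

\medskip
\noindent\emph{Part (i).} If $\he_i>\epsilon_i$, the left side of
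\eqref{eq:id} is positive and $T_i\le b_n$. If $\he_i<\epsilon_i$, it is
negative and $T_i\ge-b_n$. Therefore
\[
\max_i|C(\he_i)-C(\epsilon_i)|\le b_n+\|R_0\|_E+\|R_1\|_E=\Op .
\]
Together with \eqref{eq:lip} and \eqref{eq:err}, this proves (i). Since
$C^{-1}$ is uniformly continuous, it also gives
$\max_i|\he_i-\epsilon_i|=o_p(1)$.

\medskip
\noindent\emph{Part (ii).} Let $v\in\V$, $i\in N_{jd}$ and
$|\Dl_i-v|\le n^{-1/4}$, and write $e\coloneqq e_j(v)$. All bounds below are
uniform over such $(v,i,j,d)$. Since $\epsilon_i=e_j(\Dl_i)$ and $e_j$ is
uniformly continuous, both $\epsilon_i$ and $\he_i$ lie within a common
distance $\delta_n=o_p(1)$ of $e$. With probability tending to one,
$\delta_n\le\gamma$, so the segment joining them lies in $K$. Then $\he_i$ is
interior to $E$, and \eqref{eq:foc} gives $|T_i|\le b_n$. By \eqref{eq:id},
\eqref{eq:R} and \eqref{eq:H},
\[
C(\he_i)-C(\epsilon_i)=R_{d'}(e)-R_d(e)+\op=(2d-1)H(e)+\op .
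\]
Cauchy's mean value theorem and the uniform continuity of
$\lambda_d=\dot g_d/c$ on $K$ give
\[
g_d(\he_i)-g_d(\epsilon_i)=\{\lambda_d(e)+o_p(1)\}\{C(\he_i)-C(\epsilon_i)\}.
\]
Substituting the last two displays into \eqref{eq:err} yields
$\hD_i-\Dl_i=\lambda_d(e)H(e)+\op$, which is (ii).\qed

\subsection{Proof of Lemma~\ref{l:count}}

Fix $(j,d)$, write $a\coloneqq a_{jd}$, and put
\[
\widehat G(v)\coloneqq\frac1n\sum_{i\in N_{jd}}\1(\hD_i\le v),\qquad
\widetilde G(v)\coloneqq\frac1n\sum_{i\in N_{jd}}\1(\Dl_i\le v).
\]
By Lemma~\ref{l:shift}, with probability tending to one, both
$\max_i|\hD_i-\Dl_i|$ and $\|a\|_\V+r_n$ are at most $n^{-1/4}$. On this
event, for all $i\in N_{jd}$ and $v\in\V$,
\[
\1\bigl(\Dl_i\le v-a(v)-r_n\bigr)\le\1\bigl(\hD_i\le v\bigr)
\le\1\bigl(\Dl_i\le v-a(v)+r_n\bigr).
\]
Indeed, if $|\Dl_i-v|\le n^{-1/4}$, this follows from
Lemma~\ref{l:shift}(ii). Otherwise all three indicators equal
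$\1(\Dl_i\le v)$. Summing over $i$ gives
\begin{equation}\label{eq:sand}
\widetilde G(v-a(v)-r_n)\le\widehat G(v)\le\widetilde G(v-a(v)+r_n).
\end{equation}

The population counterpart of $\widetilde G$ is
$G(v)\coloneqq P(\Dl(\epsilon)\le v,\epsilon\in E_j,D=d')$. On a neighborhood
of $\V$ it has the continuous derivative
$\dot G(v)=f(e_j(v),d')|\dot e_j(v)|$. Let $s=-a(v)\pm r_n$, which is
uniformly $\Op$. Up to sign, $\widetilde G(v+s)-\widetilde G(v)$ equals
$P_n(\epsilon\in I,D=d')$ for an interval $I$ with end points $e_j(v)$ and
$e_j(v+s)$, and the length of $I$ is uniformly $o_p(1)$. By \eqref{eq:D} and
then the mean value theorem, uniformly in $v\in\V$,
\[
\widetilde G(v+s)-\widetilde G(v)=G(v+s)-G(v)+\op=-\dot G(v)\,a(v)+\op .
\]
Both bounds in \eqref{eq:sand} thus have the same expansion, and so
$\widehat G=\widetilde G-\dot G\,a+\op$ uniformly on $\V$. Summing over the
$2m$ groups and using \eqref{eq:omega} gives \eqref{eq:lin}.\qed

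\subsection{Proof of Theorem~\ref{t:main}}

Donsker's theorem \citep[Theorem 19.3]{vdV} states that if $F_{\xi,n}$ is the
empirical CDF of $n$ independent real random variables with CDF $F_\xi$, then
$\sqrt n(F_{\xi,n}-F_\xi)\rightsquigarrow\mathbb B\circ F_\xi$ in the
sup-norm, where $\mathbb B$ is a standard Brownian bridge. Apply it to
$\xi\coloneqq\epsilon+M(D+2Z)$, with a constant
$M>\overline\epsilon-\underline\epsilon$. The CDF of $\xi$ is continuous, and
each $A\in\A$ is the event that $\xi$ lies in some interval. Hence
\[
\G_n\coloneqq\sqrt n(P_n-P)\rightsquigarrow\G\quad\text{in }\ell^\infty(\A),
\]
where $\G(A)$ is the increment of $\mathbb B$ over an interval of length
$P(A)$.

Put $w_\delta(\mu)\coloneqq\sup_{|A|\le\delta}|\mu(A)|$. Then
$w_\delta(\G_n)\rightsquigarrow w_\delta(\G)$ for each $\delta\in(0,\infty]$.
The case $\delta=\infty$ gives the first line of \eqref{eq:D}. Since
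$\mathbb B$ and $F_\epsilon$ are uniformly continuous, $w_\delta(\G)\to0$
almost surely as $\delta\downarrow0$. This gives the second line, because
$w_{\delta_n}(\G_n)\le w_\delta(\G_n)$ when $\delta_n\le\delta$. So
Lemma~\ref{l:count} applies.

The event $\{\Dl(\epsilon)\le v\}$ is a disjoint union of $4m$ members of
$\A$. The summand of $H(e)$ is centered and is a linear combination of eight
indicators of members of $\A$, with bounded coefficients. Thus
$\sqrt n(\widetilde F-F,H)$ is the image of $\G_n$ under a fixed bounded
linear map. It converges in $\ell^\infty(\V)\times\ell^\infty(E)$ to a tight
centered Gaussian pair whose covariances are those of the summands. Since $Z$
is independent of $\epsilon$, $\mathrm E[\pi(Z)]=0$ and
$\mathrm E[\pi(Z)^2]=p_0^{-1}+p_1^{-1}$, the cross-covariance is zero and the
two covariance functions are
\[
F(v_1\wedge v_2)-F(v_1)F(v_2)\quad\text{and}\quad
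(p_0^{-1}+p_1^{-1})\{F_\epsilon(u\wedge e)-F_\epsilon(u)F_\epsilon(e)\}.
\]
The limit is therefore distributed as
$\bigl(\mathbb B_1\circ F,\ (p_0^{-1}+p_1^{-1})^{1/2}\,
\mathbb B_2\circ F_\epsilon\bigr)$. As the $\omega_j$ are bounded,
\eqref{eq:lin} and the continuous mapping theorem give (i). Evaluation at $v$
gives (ii).\qed

\subsection{Proof of Theorem~\ref{t:boot}}

The preceding proof shows that $\A$ is a Donsker class, and that
\eqref{eq:lin} can be written as
\[
\widehat F-F=\Lambda(P_n-P)+\op ,
\]
where $\Lambda:\ell^\infty(\A)\to\ell^\infty(\V)$ is a fixed bounded linear
map and $\Lambda\G$ is distributed as $\mathbb F$. For a Donsker class with a
finite envelope, the bootstrap empirical process converges conditionally to
the same limit as the original one \citep[Theorem 23.7]{vdV}. That is,
$\G_n^\dagger\coloneqq\sqrt n(P_n^\dagger-P_n)\rightsquigarrow_\dagger\G$ in
$\ell^\infty(\A)$.

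Taking expectations of bounded Lipschitz functions of $w_\delta$ shows that
$w_\delta(\G_n^\dagger)\rightsquigarrow w_\delta(\G)$ under the joint law of
the data and the resampling. Since
$\sqrt n(P_n^\dagger-P)=\G_n^\dagger+\G_n$, the measure $P_n^\dagger$
satisfies \eqref{eq:D} under that law. Lemma~\ref{l:count} then gives
$\widehat F^\dagger-F=\Lambda(P_n^\dagger-P)+\op$. By subtraction,
$S_F^\dagger=\Lambda\G_n^\dagger+U_n$ with $\|U_n\|_\V=o_p(1)$. For
$h\in\mathit{BL}_1$,
\[
|\mathrm E_\dagger h(S_F^\dagger)-\mathrm Eh(\mathbb F)|
\le\mathrm E_\dagger\bigl[2\wedge\|U_n\|_\V\bigr]
+|\mathrm E_\dagger h(\Lambda\G_n^\dagger)-\mathrm Eh(\Lambda\G)|.
\]
The first term is $o_p(1)$ by Markov's inequality. The second is $o_p(1)$
uniformly in $h$, because $(h\circ\Lambda)/\max(1,\|\Lambda\|)$ belongs to
$\mathit{BL}_1$.\qed

\end{document}
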